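# An $O(n^3L)$ algorithm for positive semi-definite linear complementarity problems without rank-one updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Mizuno and Yoshise proved that a linear complementarity problem with integer data of size $L$ and a positive semi-definite $n\times n$ matrix can be solved exactly in $O(n^3L)$ arithmetic operations. We give a short, self-contained proof of their theorem. Our algorithm is deterministic and takes $O(L)$ iterations in a wide neighborhood of the path of centers of an artificial problem. Each iteration inverts one matrix and averages $O(n)$ steps of a fixed-point iteration. Its analysis consists of one telescoping sum and convexity.

*Key words:* Linear complementarity problem, path of centers, Peaceman–Rachford iteration, arithmetic complexity.

## 1. Introduction

The linear complementarity problem (LCP) with data $M\in R^{n\times n}$ and $q\in R^n$ asks for vectors $x,y$ such that

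$$y=Mx+q,\qquad (x,y)\ge 0,\qquad x_iy_i=0\quad(i=1,\dots,n). \tag{1.1}$$

When $M$ is positive semi-definite, it includes linear and convex quadratic programming. Kojima, Mizuno and Yoshise [8] solved this case in $O(n^3L)$ arithmetic operations. The work closest to our proof falls into three groups.

1. *Newton steps with partial updating.* The proof in [8] takes $O(\sqrt nL)$ short steps with an outdated Newton matrix. It bounds the resulting errors, and then counts the rank-one updates needed to keep that matrix accurate enough. The technique goes back to Karmarkar [6], and later versions include [3, 13, 16]. Exact Newton steps have a much shorter analysis (see [11, Section 4.2]), but with Gaussian elimination they give only $O(n^{3.5}L)$.

2. *Splitting methods.* The change of variables used below is Minty's [12]. Our inner loop is the Peaceman–Rachford iteration [10], known for LCPs as the modulus method [15], with a smoothed absolute value in the spirit of [1]. Averaging the iterates and telescoping is a standard way to analyze such methods [4]. Splitting has been applied to barrier subproblems in [9].

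3. *Long steps through a fixed-point equation.* For linear programs, Jiang, Kyng and Zöcklein [5] rescale at the current point, invert one matrix, and reach the next center by solving a fixed-point equation to high accuracy. They bound the plain fixed-point iteration by $O(n^2\log n)$ steps [5, Section 2.2.1], and replace it by randomized coordinate mirror descent to obtain a much faster algorithm.

Our algorithm has the outer structure of [5], and our inner loop is an LCP version of their plain iteration. Our contribution is the observation that *the fixed-point equation need not be solved*. The average of $O(n)$ plain iterates, mixed with the current point, is already feasible, is sufficiently central, and reduces $x^Ty$ by a factor of four. This removes both the error analysis and the update count of the first group. It also needs no convergence rate, nor even the existence of a fixed point.

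We write $e$ for the vector of ones, $E$ for the identity matrix and $\|\cdot\|$ for the Euclidean norm. We make two assumptions.

**Assumptions.** (i) The entries of $M$ and $q$ are integers.

(ii) $x^TMx\ge0$ for all $x\in R^n$. Symmetry is not required.

With $a_{ij}$ denoting the entries of $[M\ \ q]$, put

$$P=\prod_{i=1}^n\prod_{j=1}^{n+1}(1+|a_{ij}|),\qquad L=\lfloor\log_2(n^2P)\rfloor+1 .$$

This $L$ is the input size used in [8]. We count exact additions, subtractions, multiplications, divisions and comparisons. Like the theorem of [8], ours does not bound the number of bit operations.

**Main Theorem.** *Under Assumptions* (i) *and* (ii), *a deterministic algorithm finds an exact solution of* (1.1), *or decides that there is none, in $O(n^3L)$ arithmetic operations. It performs $O(L)$ iterations, each of which uses one matrix inversion and $O(n^3)$ operations in all.*

Let $S_{\rm int}=\{(x,y)>0: y=Mx+q\}$. The path of centers consists of the points of $S_{\rm int}$ at which all the products $x_iy_i$ are equal. We follow it within the neighborhood

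$$W=\{(x,y)\in S_{\rm int}:\ x_iy_i\ge x^Ty/(12n)\quad(i=1,\dots,n)\},$$

which is of the one-sided type introduced in [7]. It contains the narrower neighborhood to which the iterates of [8] are confined. Where [8] uses $O(\sqrt nL)$ modified Newton steps and $O(nL)$ rank-one updates, we use $O(L)$ inversions and $O(nL)$ matrix–vector products.

Section 2 describes the iteration and Section 3 analyzes it. Section 4 supplies an initial point and proves the Main Theorem, using a rounding lemma proved in the Appendix. These last two ingredients are classical, and we follow [8, Section 6 and Appendix B] in shortened form.

## 2. The $O(n^3L)$ algorithm

If we write a pair of vectors as $(r+z,\,r-z)$, its $i$th product becomes $r_i^2-z_i^2$. The inner loop alternates between two moves. It chooses $z$, with $r$ fixed, to satisfy the linear equations. It then chooses $r$, with $z$ fixed, to make the pair positive with products between 1 and 2. The second move uses the following substitute for $\sqrt{1+\zeta^2}$:

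$$\varphi(\zeta)=|\zeta|+\frac1{1+|\zeta|}.$$

All we need to know about it is that, for every real $\zeta$,

$$\varphi(\zeta)>|\zeta|\qquad\text{and}\qquad \varphi(\zeta)^2-\zeta^2=1+\Big(\frac{|\zeta|}{1+|\zeta|}\Big)^2\in[1,2]. \tag{2.1}$$

**Algorithm.** The input is a point $(x,y)\in W$ and a tolerance $\eta>0$. Let $K=36n$.

*Step 1:* If $x^Ty\le\eta$, stop.

*Step 2:* Set
$$\mu=x^Ty/(12n),\quad X={\rm diag}(x_1,\dots,x_n),\quad \tilde M=XMX/\mu,\quad \tilde q=Xq/\mu,$$
and compute $(E+\tilde M)^{-1}$.

*Step 3:* Set $r^0=0$. For $k=0,\dots,K-1$, compute
$$z^k=(E+\tilde M)^{-1}\big((E-\tilde M)r^k-\tilde q\big),\qquad r^{k+1}_i=\varphi(z^k_i)\quad(i=1,\dots,n). \tag{2.2}$$

*Step 4:* Set
$$(u,v)=\frac1K\sum_{k=0}^{K-1}(r^k+z^k,\ r^k-z^k),\qquad t=\frac1K\max_i r^K_i,$$
$$(\bar x,\bar y)=\frac{(Xu,\ \mu X^{-1}v)+t\,(x,y)}{1+t}.$$

*Step 5:* Replace $(x,y)$ by $(\bar x,\bar y)$ and return to Step 1.

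Under Assumption (ii), $\tilde M$ is positive semi-definite, so the inverse in Step 2 exists. Also $t>0$ by (2.1). An iteration consists of one inversion and $36n$ steps of cost $O(n^2)$, so it takes $O(n^3)$ operations.

**Theorem 1.** *Let $M$ and $q$ be real, with $M$ satisfying Assumption* (ii). *If $(x,y)\in W$, then Steps 2–4 produce a point with*

$$(\bar x,\bar y)\in W\qquad\text{and}\qquad \bar x^T\bar y\le x^Ty/4 .$$

Hence, from an initial point with $x^Ty=g>\eta$, the Algorithm stops after at most $\lceil\log_4(g/\eta)\rceil$ iterations.

## 3. Proof of Theorem 1

We use two convex objects.

- On the affine space $\mathcal A=\{(a,b)\in R^{2n}: b=\tilde Ma+\tilde q\}$, the function $a^Tb=a^T\tilde Ma+\tilde q^Ta$ is convex, because $\tilde M$ is positive semi-definite.
- The set $H=\{(\alpha,\beta)\in R^2:\alpha>0,\ \beta\ge1/\alpha\}$ is convex, and increasing either coordinate of a point of $H$ keeps it in $H$.

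**Lemma 1.** *The point $(u,v)$ belongs to $\mathcal A$ and satisfies*

(a) $u^Tv\le 2n-Kt^2$;

(b) $(u_i+t,\ v_i+t)\in H$ *for every $i$.*

**Proof.** The first equation of (2.2) says that $(r^k+z^k,\,r^k-z^k)\in\mathcal A$. So the average $(u,v)$ lies in $\mathcal A$. By convexity, $r^0=0$ and (2.1),

$$K\,u^Tv\le\sum_{k=0}^{K-1}\big(\|r^k\|^2-\|z^k\|^2\big)=\sum_{k=0}^{K-1}\big(\|r^{k+1}\|^2-\|z^k\|^2\big)-\|r^K\|^2\le 2nK-(Kt)^2 .$$

This is (a). The same shift of index gives

$$\Big(u_i+\frac{r_i^K}{K},\ v_i+\frac{r_i^K}{K}\Big)=\frac1K\sum_{k=0}^{K-1}\big(r^{k+1}_i+z^k_i,\ r^{k+1}_i-z^k_i\big).$$

Every term of the sum lies in $H$ by (2.1), and hence so does the average. Since $r^K_i/K\le t$, (b) follows. $\square$

Thus $t$ measures the shift that makes $(u,v)$ positive and central, while (a) shows that a large shift forces $u^Tv$ to be very negative. A positive point cannot have a negative inner product, and this will bound $t$.

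The scaling $(a,b)\mapsto(X^{-1}a,\ Xb/\mu)$ maps the solutions of $b=Ma+q$ bijectively onto $\mathcal A$. It preserves signs and divides each product $a_ib_i$ by $\mu$. It sends $(x,y)$ to $(e,w)$, where $w=Xy/\mu$. We have $e^Tw=12n$ by the choice of $\mu$, and $w\ge e$ because $(x,y)\in W$. It sends $(\bar x,\bar y)$ to

$$(\bar u,\bar v)=\frac{(u,v)+t\,(e,w)}{1+t}\in\mathcal A .$$

By Lemma 1(b) and $w\ge e$,

$$(\bar u,\bar v)>0\qquad\text{and}\qquad \bar u_i\bar v_i\ge(1+t)^{-2}\quad(i=1,\dots,n).$$

In particular $(\bar x,\bar y)\in S_{\rm int}$. By convexity, Lemma 1(a) and $K=36n$,

$$0<\bar u^T\bar v\le\frac{2n-36nt^2+12nt}{1+t}=n\,\frac{3-(6t-1)^2}{1+t}\le 3n .$$

The numerator must be positive, so $t<1$ and therefore $\bar u_i\bar v_i\ge1/4$. Undoing the scaling, we obtain

$$\bar x^T\bar y\le3n\mu=\frac{x^Ty}4,\qquad \bar x_i\bar y_i\ge\frac\mu4\ge\frac{\bar x^T\bar y}{12n}.$$

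This proves Theorem 1. $\square$

## 4. An artificial problem and the proof of the Main Theorem

Let $\Delta=nP$. This integer can be computed in $O(n^2)$ operations, and $1\le\Delta\le n\Delta<2^L$. Let $A=[E\ \ {-M}\ \ {-e}]$, so that for $p=(y,x,x_0)\in R^{2n+1}$ the system $Ap=q$ reads $y=Mx+q+x_0e$. The following lemma is proved in the Appendix.

**Lemma 2.** *Let Assumption* (i) *hold. Suppose that $p\ge0$ and $Ap=q$, and that $J$ is an index set with $\sum_{j\in J}p_j<1/\Delta$. Then $O(n^3)$ operations yield a vector $p^*$ such that*

$$Ap^*=q,\qquad 0\le p^*\le\Delta e,\qquad p^*_j=0\quad(j\in J).$$

Consider the LCP of dimension $n+1$ in the variables $x'=(x_0,x)$ and $y'=(y_0,y)$ whose equations are

$$y_0=(n+1)\Delta-e^Tx,\qquad y=Mx+q+x_0e. \tag{4.1}$$

Its matrix $M'$ satisfies $x'^TM'x'=x^TMx\ge0$, so Theorem 1 applies to it, with $n+1$ in place of $n$.

Take $x_0=2\Delta^2$ and $x=\Delta e$. The absolute values in each row of $[M\ \ q]$ sum to at most $P\le\Delta$. Hence (4.1) gives $y_0=\Delta$ and $\Delta^2e\le y\le3\Delta^2e$. All $n+1$ products lie between $\Delta^3$ and $3\Delta^3$, so this point belongs to the neighborhood $W$ of the artificial problem.

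Run the Algorithm from this point with tolerance $\eta=\varepsilon^2$, where

$$\varepsilon=\frac1{(n+2)\Delta}.$$

It stops after at most $\lceil\log_4(3(n+1)(n+2)^2\Delta^5)\rceil=O(L)$ iterations, and thus after $O(n^3L)$ operations. Its output $(\hat x',\hat y')=(\hat x_0,\hat x,\hat y_0,\hat y)$ is positive, satisfies (4.1), and has $\hat x'^T\hat y'\le\varepsilon^2$.

**Theorem 2.** *Let Assumptions* (i) *and* (ii) *hold. If $\hat x_0\le\varepsilon$, then a solution of* (1.1) *can be computed in $O(n^3)$ further operations. Otherwise* (1.1) *has no solution.*

**Proof.** Suppose that $\hat x_0\le\varepsilon$, and let $p=(\hat y,\hat x,\hat x_0)$. Let $J$ consist of the index of $\hat x_0$ and, for each $i$, the index of the smaller of $\hat x_i$ and $\hat y_i$, with ties broken arbitrarily. Since $\hat x_i\hat y_i\le\varepsilon^2$,

$$\sum_{j\in J}p_j\le(n+1)\varepsilon<1/\Delta .$$

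Lemma 2 gives $p^*=(y^*,x^*,0)\ge 0$ with $y^*=Mx^*+q$ and $x_i^*y_i^*=0$ for every $i$. This is a solution of (1.1).

Conversely, suppose that (1.1) has a solution $(x,y)$. Apply Lemma 2 to $p=(y,x,0)$, with $J$ the set of its zero coordinates. We obtain a solution $(x^*,y^*)$ with $x^*\le\Delta e$. Put $y_0^*=(n+1)\Delta-e^Tx^*\ge1$. Then $a=(0,x^*)$ and $b=(y^*_0,y^*)$ are nonnegative, satisfy (4.1), and have $a^Tb=0$. Since $M'$ is positive semi-definite,

$$0\le(\hat x'-a)^T(\hat y'-b)=\hat x'^T\hat y'-\hat x'^Tb-a^T\hat y'\le\varepsilon^2-\hat x_0y_0^* .$$

Hence $\hat x_0\le\varepsilon^2\le\varepsilon$. $\square$

Together with the operation count above, this proves the Main Theorem.

## 5. Conclusions

The $O(n^3L)$ bound of [8] for positive semi-definite LCPs with integer data follows from $O(L)$ independent iterations, with no matrix information carried from one to the next. One inversion costs the same order of operations as $n$ matrix–vector products, and Lemma 1 shows that $O(n)$ such products suffice to reduce $x^Ty$ by a constant factor. The constants were chosen to keep the calculation short, and we make no claim about practical performance.

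## Appendix. Computing an exact solution

We prove Lemma 2 by the usual passage to a basic solution; see, for example, [2, 14].

First, every square submatrix of $[A\ \ q]$ has determinant at most $\Delta$ in absolute value. Indeed, a minor of $[M\ \ q]$ is bounded by the product of the absolute row sums of its submatrix, and hence by $P$. Expansion along columns of $E$ preserves this bound. Expansion along the column $-e$ costs a factor of at most $n$.

Let $c$ be the 0–1 indicator vector of $J$. We maintain a vector $p\ge0$ with $Ap=q$, a set $F$ of indices at which $p$ vanishes, and a basis of

$$N_F=\{h: Ah=0,\ h_j=0\ (j\in F)\}.$$

Initially $F=\emptyset$. Since $A$ begins with the block $E$, a basis of $n+1$ vectors can be read off from $A$. While the basis is nonempty, do the following.

1. Take a basis vector $h$, and choose its sign so that $c^Th\le0$ and $h$ has a negative entry. This is possible: if $h$ has entries of both signs, the second condition is automatic, and otherwise we take $h\le0$.
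2. Replace $p$ by $p+\lambda h$, with the largest $\lambda\ge0$ that keeps it nonnegative. Now $p_j=0$ for some $j$ with $h_j<0$. Add this $j$ to $F$.
3. Subtract multiples of $h$ from the other basis vectors to make their $j$th entries zero, and discard $h$. The remaining vectors form a basis of the new $N_F$.

There are $n+1$ rounds, each costing $O(n^2)$ operations, and $c^Tp$ never increases. Let $p^*$ be the final vector. At the end $|F|=n+1$ and $N_F=\{0\}$, so the $n$ columns of $A$ outside $F$ form a nonsingular matrix. By Cramer's rule, each nonzero coordinate of $p^*$ is a ratio of two nonzero integers of absolute value at most $\Delta$. It therefore lies in $[1/\Delta,\Delta]$. Since $c^Tp^*<1/\Delta$, all coordinates of $p^*$ indexed by $J$ are zero. $\square$
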